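\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\F}{\mathbb F}
\newcommand{\cY}{\mathcal Y}
\newcommand{\eps}{\varepsilon}

\title{A lower bound for shared multiplication rules\\
with few private products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
A shared multiplication rule writes each entry of an $n\times d$ by
$d\times n$ matrix product as a linear combination of shared bilinear
forms plus $p$ private products. We prove that, for fixed $p\ge1$
and $d>p$, such a rule needs $\Omega(n^{1+2^{-p}})$ shared forms.
The bound holds over every field, however many shared forms each entry
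uses, and has a version for arbitrary sets of selected entries.
For one private product, as in the rule of Karingula and Lovett, we
obtain $\Omega(n^{3/2}\sqrt d)$ when $2\le d\le n$. We also construct
a rule with one private product and $O(dn^{2-1/48})$ shared products
when $d\le n^{1/48}/2$.

It follows that, for fixed $d$, Winograd's $\lceil d/2\rceil$
multiplications per entry are optimal among arithmetic data structures
that store $n^{1+o(1)}$ rational functions of the two matrices.
All our results treat additions and multiplications by constants as free.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Alman and Vassilevska Williams~\cite{AV} refuted the 3SUM and APSP
hypotheses with a fast algorithm for selected entries of a thin matrix
product. Karingula and Lovett~\cite{KL} derived such an algorithm from
a single multiplication rule. It has middle dimension two and
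$k6^{k-1}$ outputs, which draw on a common collection of $6^k$
products. An output needs six of these and one private product of its
own. Thus the outputs outnumber the shared products by a factor
logarithmic in the dimensions of the rule.

Karingula and Lovett ask how far selected-entry multiplication can be
improved, and whether other rules achieve such savings. We study how
small the common collection can be. With one private product, we show
that the logarithmic factor can be made polynomial, but cannot exceed
the square root of the outer dimension by more than a constant factor.
For every constant number of private products smaller than the middle
dimension, the collection must be polynomially larger than the outer
dimension.

\paragraph{Shared multiplication rules.}
Let $X$ and $Y$ be matrices of indeterminates over a field $\F$, of
sizes $n\times d$ and $d\times m$. A \emph{product} is a linear form in
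$X$ times a linear form in $Y$. Let $W\subseteq[n]\times[m]$ be a set
of positions. A \emph{$p$-rule for $W$} consists of a vector space $L$
of bilinear forms, together with an expression for each $(XY)_{ij}$,
$(i,j)\in W$, as a member of $L$ plus $p$ \emph{private} products.
The \emph{size} of the rule is $\dim L$.

A rule with $s$ shared products has size at most $s$, but the
definition allows much more. The shared forms may be expensive to
compute, each entry may use all of them, and the rule may depend on
$W$. If $p\ge d$, nothing needs to be shared, so we assume $p<d$.
The \emph{degree} of $W$ is the largest number of its positions in one
row or column. The \emph{full product} is the case $m=n$ and
$W=[n]\times[n]$.

\begin{theorem}[Lower bound]\label{thm:lower}
The following bounds hold over every field.
\begin{enumerate}
\item Let $1\le p<d$. If $W$ has $w\ge1$ positions and degree at most
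$\Delta$, then every $p$-rule for $W$ has size at least
\begin{equation}\label{eq:lower}
 \frac1{(8p)^{5p}}\cdot\frac w\Delta\cdot\Delta^{2^{-p}}.
\end{equation}
For the full product, this is $n^{1+2^{-p}}/(8p)^{5p}$.
\item Let $2\le d\le n$. Every $1$-rule for the full product has size
$\Omega(n^{3/2}\sqrt d)$, with an absolute implied constant.
\end{enumerate}
\end{theorem}

The factor $w/\Delta$ comes from a matching in $W$; the content of
\eqref{eq:lower} is the last factor. For example, suppose that $w$
requests are spread evenly over $n$ rows and $n$ columns. A matching
shows that $n$ shared forms are needed. For one private product, the
theorem raises this to $\Omega(\sqrt{nw})$.

The exponent for the full product cannot be raised to two, even for
$p=1$.

\begin{theorem}[Polynomial sharing]\label{thm:upper}
Let $1\le d\le n^{1/48}/2$. There is a collection of at most
$16dn^{2-1/48}$ shared products such that every entry of the full
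product is a linear combination of them minus one private product.
All coefficients are integers.
\end{theorem}

Take $d=2$ and $p=1$, and ask for $K$ times as many outputs as shared
products. By the two theorems, the least outer dimension that permits
this is between $\Omega(K^2)$ and $O(K^{48})$. In~\cite{KL} it is
exponential in $K$. The price is that an entry in
Theorem~\ref{thm:upper} uses $O(d^2n^{1/24})$ shared products instead
of six.

\paragraph{Arithmetic data structures.}
An \emph{arithmetic data structure} for the full product stores $s$
arbitrary rational functions of $X$ and $Y$. For each $(i,j)$, a
straight-line program computes $(XY)_{ij}$ from the stored values and
the entries of $X$ and $Y$. The \emph{query cost} is the largest number
of multiplications and divisions in one such program. Reading values
and taking affine combinations are free.
Winograd~\cite{Winograd} showed that $2n$ stored values give query
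cost $\lceil d/2\rceil$. His method preprocesses each vector
separately. For fixed $d$, we show that saving even one more
multiplication requires polynomially more storage, although the
matrices may now be preprocessed together.

\begin{corollary}\label{cor:ds}
If an arithmetic data structure has query cost $\mu$, where
$1\le\mu<d/2$, then it stores at least
$n^{1+4^{-\mu}}/(16\mu)^{10\mu}$ values. Moreover, as $n\to\infty$:
\begin{enumerate}
\item For fixed $d$, the least query cost attainable with
$n^{1+o(1)}$ stored values is exactly $\lceil d/2\rceil$.
\item For arbitrary $d$, the query cost with $n(\log n)^{O(1)}$ stored
values is at least $\min\{d/2,\frac14\log\log n\}$.
\end{enumerate}
\end{corollary}

These results concern multiplications and storage. The construction
does not give a faster algorithm for selected entries, because it uses
too many additions. The bound \eqref{eq:lower} improves on the matching
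bound only when $p<\log\log\Delta$. It therefore constrains the rule
at the base of a recursion, but says nothing new about queries with
polynomially many multiplications, as in~\cite{AV,Majdoddin,ANV}.

\subsection{Proof overview}

\paragraph{The lower bound.}
For fixed $d$, the published bounds that we know in this setting are
linear in $n$. A $1$-rule with $s$ shared products shows that the full
product has tensor rank at most $n^2+s$. For $d=2$ and $n\ge25$, the
bound of Conner, Harper, and Landsberg~\cite{CHL} then gives
$s\ge1.32n$ over $\mathbb C$. This route gives nothing for $p\ge2$ and
large $n$, since Brockett and Dobkin~\cite{BD} showed that the rank is
$n^2+o(n^2)$. Bounds resembling ours are known for locally decodable
codes~\cite{KT}, but their exponents depend on the number of values
read, which is unrestricted here.

We divide the rows of $W$ into two kinds. If the right factors of a
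row's private products are sufficiently independent, we cancel these
products with a determinant and compare dimensions. This step is in
the spirit of the Koszul flattenings of Landsberg and
Ottaviani~\cite{LO}. Otherwise, a few linear equations in $Y$ remove a
private product from many entries of the row. We impose these
equations for a random sample of rows and use induction on $p$.

\paragraph{The construction.}
Alon, Moitra, and Sudakov~\cite{AMS} used a linear code to partition a
nearly complete graph into large induced matchings. We turn their
construction into a multiplication rule. Along an induced matching,
the product of two sums equals the sum of the matched products, up to
cross terms on non-edges. There are few non-edges, so all cross terms
can be shared. The idea of multiplying sums and then removing cross
terms is familiar from Pan's aggregation method~\cite{Pan}.

\paragraph{Arithmetic data structures.}
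As in Strassen's elimination of divisions~\cite{Strassen}, we expand
every value as a power series and keep its bilinear part. This turns
query cost $\mu$ into $2\mu$ private products.

\paragraph{Further research.}
Our bounds do not meet. For $p=1$ and fixed $d\ge2$, where between
$3/2$ and $2-1/48$ is the right exponent? Does the exponent approach
one as $p$ grows, or does every constant $p<d$ require $n^{1+c}$ shared
forms for an absolute $c>0$? Can the $\log\log n$ in
Corollary~\ref{cor:ds} be raised to a power of $\log n$?

\paragraph{Organization.}
Section~\ref{sec:lower} proves the lower bound, and
Section~\ref{sec:upper} gives the construction.
Section~\ref{sec:ds} treats arithmetic data structures.

\paragraph{Preliminaries.}
We write $[t]$ for $\{1,\ldots,t\}$ and $\log$ for $\log_2$. All
identities are formal identities in the entries of $X$ and $Y$.
The rank of a bilinear form is the rank of its coefficient matrix, or
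equivalently the least number of products that sum to it.
Rules and data structures remain valid over extension fields, so in
the lower bounds we assume that $\F$ is infinite. Then finitely many
nonzero polynomials are simultaneously nonzero at some point, and no
vector space is a finite union of proper subspaces.

\section{The lower bound}\label{sec:lower}

We write a $p$-rule for $W$ as
\begin{equation}\label{eq:rule}
 (XY)_z=\ell_z(X,Y)+\langle u_z(X),v_z(Y)\rangle
 \qquad(z=(i,j)\in W),
\end{equation}
where $\ell_z\in L$, and $u_z,v_z$ are linear maps into $\F^p$.
Setting variables to zero lowers the middle dimension without
increasing the size. Transposition exchanges rows and columns.

For $p\ge0$ and real $\Delta\ge1$, let $f_p(\Delta)$ be the least
number with the following property: whenever a set $W$ of degree at
most $\Delta$ has a $p$-rule of size $s$ and middle dimension greater
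than $p$, we have $|W|\le f_p(\Delta)s$. The outer dimensions are
arbitrary. Call a row or column \emph{heavy} if it contains more than
$\Delta/2$ positions of $W$. The main step bounds the positions in
heavy rows in terms of rules with fewer private products.

\begin{theorem}[Recursive bound]\label{thm:heavy}
Let $p,e,k\ge1$ be integers, and let $\Delta\ge32p^3ek^{p+1}$.
Suppose that $W$ has degree at most $\Delta$ and has a $p$-rule of size
at most $s$ with middle dimension $d=p+e$. Then the number of positions
of $W$ in heavy rows is at most
\begin{equation}\label{eq:heavy}
 s\left(\frac{(p+1)\Delta}{ek}
   +2^{10}p^4\sum_{t=1}^pk^tf_{p-t}(\Delta)\right).
\end{equation}
\end{theorem}

The next claim supplies the base cases. It also shows that
$f_p(\Delta)$ is finite.

\begin{claim}[Base cases]\label{clm:base}
We have $f_0(\Delta)\le1$, and $f_p(\Delta)\le\Delta$ for every $p$.
\end{claim}
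\begin{proof}
For $p=0$, the space $L$ contains the linearly independent forms
$(XY)_z$, $z\in W$. For general $p$, view $W$ as a bipartite graph.
By K\H{o}nig's edge-coloring theorem, it is a union of at most
$\Delta$ matchings. It suffices to show that the $\ell_z$ are linearly
independent on a matching. Suppose that $\sum_zc_z\ell_z=0$, with
$h>0$ nonzero coefficients, all on one matching. Then
$\sum_zc_z(XY)_z$ has rank at most $ph$ by \eqref{eq:rule}. But its
$dh$ monomials have no variable in common, so its rank is $dh>ph$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $C_0=1$ and $C_p=(8p)^{5p}$ for $p\ge1$. For the first part, we
prove
\[
 f_p(\Delta)\le C_p\Delta^{1-\eps},\qquad\eps=2^{-p},
\]
by induction on $p$, and then on $\lceil\log\Delta\rceil$.
Claim~\ref{clm:base} covers $p=0$ and $\Delta\le32p^3$. In the remaining
case, take a $p$-rule of size $s$, lower its middle dimension to $p+1$,
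and set
\[
 e=1,\qquad k=\left\lfloor\left(\frac\Delta{32p^3}\right)^\eps\right\rfloor.
\]
Since $p+1\le2^p$, Theorem~\ref{thm:heavy} applies. We have
$\Delta^\eps/(12p^2)\le k\le\Delta^\eps$. Hence, for $t\in[p]$,
\[
 k^tf_{p-t}(\Delta)\le C_{p-1}\Delta^{t\eps+1-2^t\eps}
 \le C_{p-1}\Delta^{1-\eps},
\]
using $2^t\ge t+1$. As $C_p\ge2^{15}p^5C_{p-1}$, the number of
positions in heavy rows is at most
\[
 (24p^3+2^{10}p^5C_{p-1})\Delta^{1-\eps}s
 \le\tfrac1{16}C_p\Delta^{1-\eps}s.
\]
The same bound holds for heavy columns. The remaining positions have
degree at most $\Delta/2$, so there are at most
$C_p(\Delta/2)^{1-\eps}s\le\frac34C_p\Delta^{1-\eps}s$ of them.
Adding the three bounds completes the induction.

For the second part, we may assume $n\ge32$, since $s\ge1$ by
Claim~\ref{clm:base}. Set
\[
 \Delta=n,\qquad e=\min\{d-1,\lfloor n/32\rfloor\},\qquad
 k=\left\lfloor\sqrt{n/(32e)}\right\rfloor,
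\]
and lower the middle dimension to $1+e$. Every row is heavy and
$e=\Theta(d)$, so Theorem~\ref{thm:heavy} gives
\[
 n^2\le s\left(\frac{2n}{ek}+2^{10}k\right)=O\bigl(s\sqrt{n/d}\bigr).
 \qedhere
\]
\end{proof}

It remains to prove Theorem~\ref{thm:heavy}.

\paragraph{Proof idea.}
Consider the full product with $p=1$ and $d=2$. Let $X$ be supported
on its second column, $Y_0$ on its second row, and $Y_1$ on its first
row. Then $XY_1=0$. Eliminating $u_z(X)$ from two instances of
\eqref{eq:rule} gives
\[
 (XY_0)_z\,v_z(Y_1)=\ell_z(X,Y_0)\,v_z(Y_1)-\ell_z(X,Y_1)\,v_z(Y_0).
\]
Regard both sides as functions of $z$. Let $X$ vary freely, and let
$Y_0$ and $Y_1$ each range over $k$ matrices. The right sides span a
space of dimension at most $2ks$. If the forms $v_z$ in each row are
independent enough, the left sides span a space of dimension $nk^2$,
so $s\ge nk/2$. At the other extreme, the forms $v_z(Y_1)$ in each row
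span only $k$ dimensions. We can then make them vanish on about $n/k$
rows while keeping half of the columns. This leaves about $n^2/k$
entries with no private product, so $s=\Omega(n^2/k)$. The two cases
balance when $k$ is about $\sqrt n$.

\medskip
Fix the rule and the parameters in Theorem~\ref{thm:heavy}. Let $\cY$
be the space of $d\times m$ matrices whose last $e$ rows are zero.
For a row $i$, put $J_i=\{j:(i,j)\in W\}$. For $P\subseteq J_i$, put
\[
 N_i(P)=\{Y\in\cY:v_{ij}(Y)=0\text{ for all }j\in P\}.
\]
This space has codimension at most $p|P|$ in $\cY$. For $t\in[p]$,
call a heavy row $i$ \emph{$t$-degenerate} if there is a set
$P\subseteq J_i$ with $|P|\le k^t$ such that
\begin{equation}\label{eq:degenerate}
 \dim v_{ij}(N_i(P))\le p-t
\end{equation}
for at least $\Delta/(4p)$ columns $j\in J_i$. A heavy row is
\emph{nondegenerate} if it is not $t$-degenerate for any $t\in[p]$.

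\subsection{Nondegenerate rows}

\begin{lemma}\label{lem:nondegenerate}
There are at most $(p+1)s/(ek)$ nondegenerate rows.
\end{lemma}

We first define a space of functions on $W$ whose dimension is bounded
in terms of $s$. We then show that every nondegenerate row contributes
many independent functions to it.

\par\medskip\noindent\textit{Cancelling the private products.}\quad
Choose \emph{test matrices} $Y_{t,c}$ for $0\le t\le p$ and $c\in[k]$.
For $t\ge1$ they lie in $\cY$, and for $t=0$ they are arbitrary
$d\times m$ matrices. For $c=(c_1,\ldots,c_p)\in[k]^p$ and $z\in W$,
define
\[
 M_c(z)=\det\bigl(v_z(Y_{1,c_1}),\ldots,v_z(Y_{p,c_p})\bigr).
\]

\begin{claim}[Cancellation]\label{clm:cancel}
Let $X$ range over the matrices whose first $p$ columns are zero, and
let $c_0\in[k]$ and $c\in[k]^p$ vary. The functions
\begin{equation}\label{eq:functions}
 z\longmapsto(XY_{0,c_0})_z\,M_c(z)
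\end{equation}
span a subspace of $\F^W$ of dimension at most $(p+1)k^ps$.
\end{claim}
\begin{proof}
Fix $c_0$ and $c$. Form the $p\times(p+1)$ matrix with columns
$v_z(Y_{t,c_t})$, $0\le t\le p$. Let $D_t(z)$ be the minor obtained by
deleting column $t$, so that $D_0=M_c$. Expanding a determinant with a
repeated row gives
\[
 \sum_{t=0}^p(-1)^tD_t(z)\,v_z(Y_{t,c_t})=0.
\]
Apply \eqref{eq:rule} to each pair $(X,Y_{t,c_t})$, and add the results
with these coefficients. The private products cancel. Since
$XY_{t,c_t}=0$ for $t\ge1$, we obtain
\begin{equation}\label{eq:cancel}
 (XY_{0,c_0})_z\,M_c(z)=\sum_{t=0}^p(-1)^tD_t(z)\,\ell_z(X,Y_{t,c_t}).
\end{equation}
Expand each $\ell_z$ in a basis of $L$. Its coordinates give at most
$s$ functions of $z$, and their span contains $z\mapsto\ell_z(X,Y)$ for
every $X$ and $Y$. The function $D_t$ does not depend on $c_t$, so at
most $(p+1)k^p$ functions $D_t$ arise over all choices of $t,c_0,c$.
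The products of these two families span all right sides of
\eqref{eq:cancel}.
\end{proof}

\par\medskip\noindent\textit{Independent minors.}\quad
For $b,b'\in[k]^p$, write $b'\prec_tb$ if $b'_t<b_t$ and the two tuples
agree in every coordinate after $t$. For given $b$ and $t$, fewer than
$k^t$ tuples satisfy $b'\prec_tb$.

\begin{claim}\label{clm:minors}
Let $v_b:\cY\to\F^p$, $b\in[k]^p$, be linear maps. Suppose that, for
all $b$ and $t\in[p]$, the restriction of $v_b$ to
$\bigcap_{b'\prec_tb}\ker v_{b'}$ has rank greater than $p-t$, where an
empty intersection is $\cY$. Then, for some choice of the test
matrices, the $k^p\times k^p$ matrix
\[
 \Bigl[\det\bigl(v_b(Y_{1,c_1}),\ldots,v_b(Y_{p,c_p})\bigr)\Bigr]_{b,c\in[k]^p}
\]
is nonsingular.
\end{claim}
\begin{proof}
A \emph{$t$-block} is the set of $k^t$ tuples obtained by fixing the
last $p-t$ coordinates. We prove the following statement by induction
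on $t=0,\ldots,p$. Let $B$ be a $t$-block, and let
$Z_{t+1},\ldots,Z_p\in\cY$ have linearly independent images under
$v_b$ for every $b\in B$. Then the matrix
\[
 \Bigl[\det\bigl(v_b(Y_{1,c_1}),\ldots,v_b(Y_{t,c_t}),
        v_b(Z_{t+1}),\ldots,v_b(Z_p)\bigr)\Bigr]_{b\in B,\ c\in[k]^t}
\]
is nonsingular for some test matrices. The case $t=0$ is immediate,
and $t=p$ is the claim.

For $t\ge1$, split $B$ into $B_1,\ldots,B_k$ according to coordinate
$t$. For $b\in B_a$, the tuples $b'\prec_tb$ are exactly those in
$B_1\cup\cdots\cup B_{a-1}$. Choose $Y_{t,a}$ in the common kernel of
their maps so that
\[
 v_b(Y_{t,a})\notin\operatorname{span}\{v_b(Z_{t+1}),\ldots,v_b(Z_p)\}
 \qquad\text{for all }b\in B_a.
\]
This is possible because, by the rank assumption, each $b\in B_a$
excludes only a proper subspace of that kernel.

The entry in row $b$ and column $c$ is now zero whenever $b_t<c_t$.
The matrix is therefore block triangular. Its $a$th diagonal block is
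the matrix in the statement for the $(t-1)$-block $B_a$, with
$Z_t=Y_{t,a}$. By induction, the determinant of each diagonal block is
a nonzero polynomial in the remaining test matrices. Choose those
matrices so that all $k$ determinants are nonzero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nondegenerate}]
Fix a nondegenerate row $i$. We construct $ek$ disjoint sets
$Q_{a,c_0}\subseteq J_i$, for $a\in[e]$ and $c_0\in[k]$. Each consists
of $k^p$ columns $j(b)$, $b\in[k]^p$, such that the maps $v_{i,j(b)}$
satisfy the hypothesis of Claim~\ref{clm:minors}.

Build the sets one at a time. Within a set, choose the $j(b)$ in
lexicographic order of $b$, with the last coordinate most significant.
When we reach $b$, the set $P_t=\{j(b'):b'\prec_tb\}$ is already known
for each $t$, and $|P_t|<k^t$. Since the row is nondegenerate, fewer
than $\Delta/(4p)$ columns satisfy \eqref{eq:degenerate} with $P=P_t$.
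Over all $t$, this excludes fewer than $\Delta/4$ columns. Fewer than
$ek^{p+1}\le\Delta/4$ columns have been used so far. As
$|J_i|>\Delta/2$, a column remains, and we take it as $j(b)$.

In \eqref{eq:functions}, let $X$ have a one in position $(i,p+a)$ and
zeros elsewhere. This gives $ek^{p+1}$ functions that vanish outside
row $i$. On that row, they are
\begin{equation}\label{eq:row-functions}
 (i,j)\longmapsto(Y_{0,c_0})_{p+a,j}\,M_c(i,j)
 \qquad(a\in[e],\ c_0\in[k],\ c\in[k]^p).
\end{equation}
Evaluate them on the $ek^{p+1}$ chosen columns. The determinant of the
resulting matrix is a polynomial $\Phi_i$ in the entries of the test
matrices.

We check that $\Phi_i\ne0$. Set row $p+a$ of $Y_{0,c_0}$ equal to the
indicator vector of $Q_{a,c_0}$. The matrix becomes block diagonal,
with one block for each set $Q_{a,c_0}$. By Claim~\ref{clm:minors}, the
determinant of each block is a nonzero polynomial in the other test
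matrices. So is their product.

Now choose the test matrices so that $\Phi_i$ is nonzero for all
nondegenerate rows at once. Each such row contributes $ek^{p+1}$
independent functions, and functions from different rows have disjoint
supports. By Claim~\ref{clm:cancel}, the number of these rows is at
most $(p+1)k^ps/(ek^{p+1})$.
\end{proof}

\subsection{Degenerate rows}

Restricting $Y$ to $N_i(P)$ removes private products from a degenerate
row. It also makes the entries of $Y$ dependent. We recover a matrix
of independent variables by deleting a few columns.

\begin{claim}[Deleting columns]\label{clm:delete}
Let $N\subseteq\F^{p\times m}$ be a subspace of codimension at most
$h$. There are a set $T\subseteq[m]$ omitting at most $ph$ columns and
a linear map $\sigma:\F^{p\times T}\to N$ such that $\sigma(Y')$ agrees
with $Y'$ on the columns in $T$.
\end{claim}
\begin{proof}
Each of the at most $h$ equations defining $N$ is a sum of $p$ linear
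functionals, one applied to each row. Let $E\subseteq\F^m$ be the
common kernel of all these functionals. It has codimension at most
$ph$, and every matrix with all its rows in $E$ belongs to $N$. Choose
$T$ so that the coordinate projection $E\to\F^T$ is bijective, and
apply its inverse to each row of $Y'$.
\end{proof}

We cannot impose the equations of all degenerate rows, since that
might delete every column. Instead, we sample rows with probability
$\theta$. This scales the number of requested positions by $\theta$.
It scales both the number of deleted columns and the number of
requests in each of them by $\theta$, so the loss is of order
$\theta^2$.

\begin{lemma}\label{lem:degenerate}
For each $t\in[p]$, the number of $t$-degenerate rows is at most
$2^{10}p^4k^tf_{p-t}(\Delta)s/\Delta$.
\end{lemma}
\begin{proof}
Let $a$ be the number of $t$-degenerate rows, and fix a witnessing set
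$P_i$ for each of them. Let $W_t$ consist of the positions $(i,j)\in W$
in these rows that satisfy \eqref{eq:degenerate} with $P=P_i$. Then
$|W_t|\ge a\Delta/(4p)$.

\textbf{Sampling rows.}
Form a set $I$ by choosing each $t$-degenerate row independently with
probability
\[
 \theta=\frac1{64p^3k^t}.
\]
The assumption on $\Delta$ gives $\theta\Delta\ge1/2$. Call a position
of $W_t$ \emph{sampled} if its row is in $I$. Call it \emph{kept} if,
in addition, its column has at most $4\theta\Delta$ sampled positions.

Condition on a given position being sampled. The expected number of
other sampled positions in its column is at most $\theta\Delta$.
By Markov's inequality, with probability at least $1/2$ the column has
at most $1+2\theta\Delta\le4\theta\Delta$ sampled positions in total.
The expected number of kept positions is therefore at least
$\theta a\Delta/(8p)$.

\textbf{Restricting the rule.}
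Identify $\cY$ with $\F^{p\times m}$. The space
$N=\bigcap_{i\in I}N_i(P_i)$ has codimension at most $pk^t|I|$.
Claim~\ref{clm:delete} gives a set $T$ omitting at most $p^2k^t|I|$
columns, and a map $\sigma$. Let $W'$ consist of the kept positions
whose columns lie in $T$.

In \eqref{eq:rule}, substitute $Y=\sigma(Y')$, and let $X$ be an
$n\times p$ matrix $X'$ followed by $e$ zero columns. For $z\in W'$,
the left side becomes $(X'Y')_z$. The shared forms still span a space
of dimension at most $s$. By \eqref{eq:degenerate}, the map
$v_z\circ\sigma$ has rank at most $p-t$, so the private term is a sum
of $p-t$ products. We have obtained a $(p-t)$-rule for $W'$ with middle
dimension $p>p-t$. Thus, for every outcome of $I$,
\begin{equation}\label{eq:restricted}
 |W'|\le f_{p-t}(\Delta)s.
\end{equation}

\textbf{Counting the remaining positions.}
Each omitted column contains at most $4\theta\Delta$ kept positions,
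and $\mathbb E|I|=\theta a$. Hence
\[
 \mathbb E|W'|
 \ge\frac{\theta a\Delta}{8p}-4\theta\Delta\cdot p^2k^t\cdot\theta a
 =\frac{\theta a\Delta}{16p}
 =\frac{a\Delta}{2^{10}p^4k^t}.
\]
Comparing this with \eqref{eq:restricted} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:heavy}]
Every heavy row is nondegenerate or is $t$-degenerate for some
$t\in[p]$. Add the bounds of Lemmas~\ref{lem:nondegenerate}
and~\ref{lem:degenerate}. Each row has at most $\Delta$ positions, so
multiplying by $\Delta$ gives \eqref{eq:heavy}.
\end{proof}

\section{A rule with polynomial sharing}\label{sec:upper}

We first describe the induced matchings, in a bipartite version of the
code-based construction of Alon, Moitra, and Sudakov~\cite{AMS}.
We then attach shared products to them. The numerical parameters are
chosen to keep the estimates short.

\subsection{The induced matchings}

Fix an integer $\ell\ge1$, and put $r=2^\ell$ and $n_0=r^{48}$. Label
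$n_0$ rows and $n_0$ columns by the strings in $[16]^{12\ell}$.
Call a pair of strings $(\alpha,\beta)$ \emph{close} if they agree in
at least $3\ell$ coordinates, and \emph{far} otherwise. We will use
the estimate
\begin{equation}\label{eq:ball}
 \sum_{i\le3\ell}\binom{12\ell}i\le3^{3\ell}(4/3)^{12\ell}<2^{10\ell}.
\end{equation}

There is a subspace $G\subseteq\F_2^{12\ell}$ of dimension $2\ell$
whose nonzero vectors all have weight at least $3\ell$. This is the
Gilbert--Varshamov argument. While the dimension is less than $2\ell$,
\eqref{eq:ball} gives a vector at distance at least $3\ell$ from the
current subspace, and we add it to the basis.

For $g\in G$, let $(\alpha^g,\beta^g)$ be the pair obtained from
$(\alpha,\beta)$ by exchanging the two symbols in every coordinate
where $g$ is one. This is an action of $G$ on pairs. In particular,
each of $\alpha^g$ and $\beta^g$ depends on both original strings.

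\begin{claim}\label{clm:matchings}
The pairs have the following properties.
\begin{enumerate}
\item There are at most $n_0^2/r^2$ close pairs.
\item The group $G$ preserves the far pairs and acts freely on them.
\item For distinct $g,g'\in G$, the pair $(\alpha^g,\beta^{g'})$ is
close.
\end{enumerate}
\end{claim}
\begin{proof}
By a union bound and \eqref{eq:ball}, the fraction of close pairs is
at most $\binom{12\ell}{3\ell}16^{-3\ell}\le2^{-2\ell}$.
An exchange preserves the set of coordinates where the strings agree.
It fixes the pair only if the support of $g$ lies in that set, which
for a far pair forces $g=0$. Finally, $\alpha^g$ and $\beta^{g'}$ agree
wherever $g$ and $g'$ differ, and there are at least $3\ell$ such
coordinates.
\end{proof}

\subsection{The shared and private products}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
First consider outer dimension $n_0$ and middle dimension $d\le r$.
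Identify the additive group $G$ with $\F_r^2$, and let
$G_1,\ldots,G_d$ be distinct lines through the origin. These are
subgroups of order $r$, and any two meet only in zero.

There are two kinds of shared products. The first kind consists of
the products $X_{\alpha,a}Y_{b,\beta}$ with $(\alpha,\beta)$ close and
$a,b\in[d]$. The second kind consists of the products
\[
 S_a(\alpha,\beta)=
 \Bigl(\sum_{g\in G_a}X_{\alpha^g,a}\Bigr)
 \Bigl(\sum_{g\in G_a}Y_{a,\beta^g}\Bigr),
\]
with $(\alpha,\beta)$ far and $a\in[d]$. The product
$S_a(\alpha,\beta)$ depends only on $a$ and the $G_a$-orbit of the
pair. By Claim~\ref{clm:matchings}, the number of shared products is
at most
\[
 \frac{d^2n_0^2}{r^2}+\frac{dn_0^2}r\le\frac{2dn_0^2}r.
\]

An entry at a close pair is a sum of products of the first kind, so
we take its private product to be zero. For a far pair, use
\[
 P(\alpha,\beta)=
 \Bigl(\sum_{a=1}^d\ \sum_{g\in G_a\setminus\{0\}}X_{\alpha^g,a}\Bigr)
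 \Bigl(\sum_{a=1}^d\ \sum_{g\in G_a\setminus\{0\}}Y_{a,\beta^g}\Bigr).
\]
Write $\equiv$ for equality up to an integer combination of products
of the first kind. When we expand $S_a$ or $P$, every term involving
two different group elements is of the first kind, by
Claim~\ref{clm:matchings}. Since the sets $G_a\setminus\{0\}$ are
disjoint, equal group elements in $P$ have the same index $a$. Thus
\[
 S_a(\alpha,\beta)\equiv\sum_{g\in G_a}X_{\alpha^g,a}Y_{a,\beta^g},
 \qquad
 P(\alpha,\beta)\equiv\sum_{a=1}^d\ \sum_{g\in G_a\setminus\{0\}}
   X_{\alpha^g,a}Y_{a,\beta^g}.
\]
After subtraction, only the terms with $g=0$ remain:
\[
 (XY)_{\alpha,\beta}\equiv\sum_{a=1}^dS_a(\alpha,\beta)-P(\alpha,\beta).
\]
This is the required rule. Each entry uses $O(d^2r^2)$ shared products.

For general $n$, take the largest $\ell$ with $n_0\le n$. Then
$r>n^{1/48}/2\ge d$, so in particular $\ell\ge1$. Pad the outer
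dimension to a multiple of $n_0$, and apply the rule to each of the at
most $4n^2/n_0^2$ output blocks. The total number of shared products
is at most $8dn^2/r\le16dn^{2-1/48}$.
\end{proof}

\section{Applications to arithmetic data structures}\label{sec:ds}

A query program may multiply stored values, divide by them, and mix
$X$ and $Y$ within one factor. We show that all of this can be
simulated with two private products per operation. Theorem~\ref{thm:lower}
then applies because it allows shared forms of arbitrary rank.

\begin{lemma}\label{lem:taylor}
An arithmetic data structure with $s$ stored values and query cost
$\mu$, over an infinite field, gives a $2\mu$-rule of size at most $s$
for the full product.
\end{lemma}
\begin{proof}
Choose a point $(X_0,Y_0)$ at which all stored values and intermediate
results are defined and all divisors are nonzero. For any such value
$f$, expand $f(X_0+X,Y_0+Y)$ as a formal power series. Let $f_{ab}$ be
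its part of degree $a$ in $X$ and degree $b$ in $Y$. Let $L$ be spanned
by the forms $f_{11}$ for the stored values $f$. Inputs and constants
have $f_{11}=0$, and $f\mapsto f_{11}$ is linear.

For a multiplication,
\[
 (fg)_{11}=f_{00}g_{11}+g_{00}f_{11}+(f_{10}g_{01}+g_{10}f_{01}).
\]
The form in parentheses has rank at most two. For a division $h=f/g$,
apply this identity to $f=gh$ and solve for $h_{11}$, using
$g_{00}\ne0$. In both cases, the bilinear part of the result lies in
the span of the bilinear parts of the operands and one new form of
rank at most two.

By induction along a query program, the bilinear part of its output
lies in the span of $L$ and at most $\mu$ such forms. It is therefore
a member of $L$ plus $2\mu$ products. The output is
$((X_0+X)(Y_0+Y))_{ij}$, whose bilinear part is $(XY)_{ij}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ds}]
The storage bound follows from Lemma~\ref{lem:taylor} and
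Theorem~\ref{thm:lower} with $p=2\mu<d$. For query cost zero, the lemma
and Claim~\ref{clm:base} give $s\ge n^2$.

\emph{Fixed middle dimension.}
If $\mu<\lceil d/2\rceil$, then $2\mu\le d-1$, and so
$s=\Omega_d(n^{1+2^{1-d}})$. Conversely, for even $d$, Winograd's
identity~\cite{Winograd} is
\[
 (XY)_{ij}=\sum_{a=1}^{d/2}(X_{i,2a-1}+Y_{2a,j})(X_{i,2a}+Y_{2a-1,j})
 -\sum_{a=1}^{d/2}X_{i,2a-1}X_{i,2a}
 -\sum_{a=1}^{d/2}Y_{2a-1,j}Y_{2a,j}.
\]
Storing the last two sums for every $i$ and $j$ takes $2n$ values and
leaves $d/2$ multiplications per query. For odd $d$, one more
multiplication handles the last coordinate.

\emph{Arbitrary middle dimension.}
Suppose that $1\le\mu<\min\{d/2,\frac14\log\log n\}$. Then
$n^{4^{-\mu}}\ge2^{\sqrt{\log n}}$, while
$(16\mu)^{10\mu}=2^{o(\sqrt{\log n})}$. Hence
$s\ge n\,2^{(1-o(1))\sqrt{\log n}}$, which exceeds $n(\log n)^c$ for
every fixed $c$ and all sufficiently large $n$.
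\end{proof}

\end{document}
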